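\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\erfc}{\operatorname{erfc}}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\ev}[2]{\langle #1|#2|#1\rangle}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\stm}[1]{\par\smallskip\noindent{\bf #1.} }
\newcommand{\prf}{\par\noindent{\it Proof.} }
\newcommand{\eop}{$\square$\par\smallskip}

\begin{document}

\title{Tight bounds on the overlaps in exact $\psi$-epistemic models
in high and infinite dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The preparation and measurement of a quantum system can be simulated with a
classical variable whose distributions overlap for distinct pure states. We
determine how large these overlaps can be in models that reproduce all
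projective measurements exactly, with no assumption on composite systems or
dynamics. In dimension $N$, let $W_N(D)$ be the largest overlap that a
measurable model can guarantee to every pair of states within trace distance
$D$. First, we prove that $W_N(D)=[(1-D+o(1))/(ND^2)]^N$ for fixed $0<D<1$ and
$N\to\infty$. Second, we compute the limit of $W_N(t/N)$ for every $t>0$. It
shows that, for $n$ qubits, the optimal overlap falls from one to zero at
distances of order $2^{-n}$. Finally, in a separable Hilbert space of infinite
dimension, all the non-orthogonal pairs in a set of states can be made to
overlap if and only if the set lies in the range of a Hilbert--Schmidt
operator. This is impossible for the set of all states. For the finite-energy
states of a Hamiltonian $H\ge1$, it is possible exactly when
$\tr H^{-1}<\infty$.
\end{abstract}

\section{Introduction}

Two non-orthogonal quantum states cannot be told apart with certainty. A
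classical explanation would be that a state expresses incomplete knowledge of
an underlying variable, and that the two preparations sometimes produce the
same value. Models of this kind are called $\psi$-epistemic~\cite{harrigan}.
They are ruled out if independent preparations are assumed to produce
independent variables~\cite{pusey}. Without this assumption, they exist in
every finite dimension~\cite{lewis}, and one can even make every two
non-orthogonal states overlap~\cite{aaronson}, although by a tiny amount. How
large can the overlaps be? This question, raised in Ref.~\cite{aaronson}, is
tied to the classical cost of quantum communication~\cite{montina1}. Montina
and Wolf~\cite{montinawolf} conjectured that simulating $n$ qubits requires
$n2^n$ bits, and noted the bearing of this bound on the reality of the quantum
state. Montina~\cite{montina2} then showed that such a growth forces the
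overlaps to vanish as $n\to\infty$, provided that the model has an
equipartition property.

In this paper, we find the optimal overlap in high dimension, assuming neither
the conjecture nor equipartition. Let $W_N(D)$ be the largest overlap that an
exact measurable model in dimension $N$ can guarantee to all the pairs of pure
states within trace distance $D$. First, for fixed $0<D<1$,
\begin{equation}\label{main1}
W_N(D)=\left[\frac{1-D+o(1)}{ND^2}\right]^N .
\end{equation}
Thus, a decay like $N^{-N}$ is unavoidable at any fixed fidelity, however close
to one. Second, for fixed $t>0$,
\begin{equation}\label{main2}
\lim_{N\to\infty}W_N\!\left(\frac tN\right)={\cal W}(t)\equiv
\int_0^1\erfc\!\left(\frac{t}{2\sqrt u}\right)du .
\end{equation}
The function $\cal W$ decreases from $1$ to $0$. In this sense, the state of
$n$ qubits is necessarily real down to a resolution of order $2^{-n}$, and need
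not be real below it. Finally, in a separable space of infinite dimension, we
characterize the sets of states whose non-orthogonal pairs can all overlap. It
follows that the existence theorem of Ref.~\cite{aaronson} fails there, already
for the finite-energy states of one harmonic oscillator.

The scenario is as follows. Alice prepares a pure state $\psi$ in a complex
Hilbert space $\cal H$, and Bob performs a measurement $M=(E_k)$ with finitely
many outcomes. In a classical simulation, Alice generates a variable $\lambda$,
called the ontic state, and Bob draws his outcome knowing only $\lambda$ and
$M$. We represent states by unit vectors and identify vectors that differ by a
phase.
\stm{Definition} A {\it model} consists of a measurable space $\Lambda$, a
probability measure $\mu_\psi$ on $\Lambda$ for each state, and outcome
probabilities $\xi(k|M,\lambda)$, measurable in $\lambda$, such that
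\begin{equation}\label{born}
\int\xi(k|M,\lambda)\,d\mu_\psi(\lambda)=\ev{\psi}{E_k}
\end{equation}
for every $\psi$ and every projective measurement $M$. In finite dimension, we
also require the model to be measurable: $\Lambda$ is a standard Borel space,
$\mu_\psi$ depends measurably on $\psi$, and $\xi$ is jointly measurable.
\smallskip

If a state can be prepared in several ways, we select one of them. The
{\it overlap} $\omega(\psi,\phi)$ is the mass of the largest measure lying
below both $\mu_\psi$ and $\mu_\phi$, that is, one minus their total variation
distance. The trace distance is
$\delta(\psi,\phi)=(1-|\ip\psi\phi|^2)^{1/2}$, and
\begin{equation}
W_N(D)\equiv\sup_{\text{models}}\;\inf_{\delta(\psi,\phi)\le D}\omega(\psi,\phi).
\end{equation}
Our upper bounds use only projective measurements, whereas the models that we
construct reproduce all the generalized measurements (POVMs). The results are
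therefore the same for the two classes.

Upper bounds on overlaps without auxiliary assumptions were obtained from
particular families of states in
Refs.~\cite{maroney,barrett,leifer,branciard,allen}. The closest work is the
recent Ref.~\cite{close}. It bounds sums of overlaps in finite families by
noise-robust exclusion inequalities, and concludes that the quantum state is
arbitrarily close to being real in large dimension. We do not claim this
qualitative conclusion as new. To our knowledge, the optimal
rate~(\ref{main1}), the threshold~(\ref{main2}) and the infinite-dimensional
criterion were not known. Patra, Pironio and Massar~\cite{patra} showed that an
ontic state cannot be shared by a whole ball of radius much larger than
$N^{-1/2}$. By Eq.~(\ref{main2}), the threshold for pairs is quadratically
smaller. On the communication side, an exact one-way protocol using
$O(N\log N)$ bits on average is given in Ref.~\cite{castellano}.

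\section{Duality}

The states $\psi_1,\dots,\psi_n$ are called {\it excludable} if some projective
measurement has $E_k\psi_k=0$ for $k=1,\dots,n$ and no further outcomes. Such
states cannot share an ontic state. Indeed, let $\nu$ be a measure and let
$f_k\ge0$ satisfy $f_k\nu\le\mu_{\psi_k}$. Eq.~(\ref{born}) gives
$\xi(k|M,\lambda)f_k(\lambda)=0$ almost everywhere. Since $\xi$ is normalized,
\begin{equation}\label{noshare}
f_1(\lambda)\cdots f_n(\lambda)=0\quad\text{for $\nu$-almost every $\lambda$.}
\end{equation}
Exclusion by a POVM is a semidefinite program, whose dual was given in
Ref.~\cite{bandyopadhyay}. Our first step is to see what a dual feasible point
says about the geometry of the states.

\stm{Lemma 1} Let $n^2\le\dim{\cal H}$. If $\psi_1,\dots,\psi_n$ are not
excludable, then there is an operator $R\ge0$ with $\tr R\le4$ and
$\pr{\psi_k}\le R$ for every $k$.
\prf Let $V$ be the span of the states. Semidefinite duality on $V$ gives
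\begin{equation}
\min_{(M_k)}\sum_k\ev{\psi_k}{M_k}
=\max_{Y\le\pr{\psi_k}\;\forall k}\tr Y,
\end{equation}
where $(M_k)$ is a POVM and $Y$ is Hermitian. Both programs are strictly
feasible. Suppose that the value is zero. As $n^2\le\dim{\cal H}$, we can
identify $V\otimes\mathbb C^n$ with a subspace of $\cal H$ so that the isometry
$v\mapsto\sum_k\sqrt{M_k}\,v\otimes|k\rangle$ becomes the inclusion. Measuring
$k$, and assigning the rest of $\cal H$ to any outcome, excludes the states.
Hence, there is a feasible $Y$ with positive trace.

Since $Y\le0$ on a hyperplane, it has exactly one positive eigenvalue. Thus,
$Y$ is a positive multiple of $\pr\chi-T$, where $\|\chi\|=1$, $T\ge0$,
$T\chi=0$ and $\tr T<1$. The state $\psi_k$ is not orthogonal to $\chi$, so it
is proportional to $\chi+x$ with $x\perp\chi$. For $v\perp\chi$, the vector
$v-\ip xv\chi$ is orthogonal to $\psi_k$. Evaluating $Y$ on it, we get
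$|\ip xv|^2\le\ev vT$. Therefore,
$\pr{\psi_k}\le\pr{\chi+x}\le2\pr\chi+2T\equiv R$. \eop

Conversely, a dual feasible point provides Bob with a response that is
compatible with many states at once.

\stm{Lemma 2} Let $m,h\in\cal H$ and $Q\ge0$. Assume that
$q\equiv\sqrt{\tr Q}$ and $\gamma\equiv\|m\|-\|h\|-q$ are positive. For every
POVM $(E_k)$, there is a probability distribution $\eta$ such that
\begin{equation}\label{safe}
\gamma^2\eta(k)\le\ev\psi{E_k}
\end{equation}
for all the unit vectors $\psi=m\pm h+z$ with $\pr z\le Q$.
\prf Apply the Cauchy--Schwarz inequality to $m=\psi\mp h-z$ with the weights
$\gamma$, $\|h\|$ and $q$, whose sum is $\|m\|$. This gives
\begin{equation}
\pr\psi\ge Y\equiv\gamma\left(\frac{\pr m}{\|m\|}-\frac{\pr h}{\|h\|}
-\frac Qq\right),
\end{equation}
where the middle term is omitted if $h=0$. As $\tr Y=\gamma^2$, it suffices to
take $\eta(k)$ proportional to $\max\{\tr(YE_k),0\}$. \eop

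Given two non-orthogonal states $a$ and $b$, we choose their phases so that
$\ip ab>0$, and set $m=(a+b)/2$ and $h=(a-b)/2$. Then, Lemma~2 covers the unit
vectors $a+z$ and $b+z$, with
\begin{equation}\label{gamma}
\gamma=\sqrt{1-\delta(a,b)}-q .
\end{equation}

To construct a model, it is enough to find measures $\nu_\psi$ and normalized
responses $\xi$ such that, for all POVMs,
\begin{equation}\label{sub}
\int\xi(k|M,\lambda)\,d\nu_\psi(\lambda)\le\ev\psi{E_k}.
\end{equation}
The missing mass of $\nu_\psi$ is put on a new ontic state labeled by $\psi$,
whose response is the normalized difference of the two sides. This step does
not reduce any overlap. Combining a shared part with a part that reveals $\psi$
is the strategy of Refs.~\cite{lewis,aaronson}; responses lying below the Born
probabilities are also used in Ref.~\cite{castellano}. Taking $q$ small in
Eq.~(\ref{gamma}), we see that any one pair can be given an overlap close to
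$1-\delta$. The obstruction comes from treating many pairs together.

\subsection{Infinite-dimensional Hilbert space}

We will use Douglas' lemma~\cite{douglas}: for bounded operators,
$\ran C_1\subseteq\ran C_2$ if and only if
$C_1C_1^\dagger\le c\,C_2C_2^\dagger$ for some $c>0$.

\stm{Theorem 1} Let $\cal H$ be separable and infinite-dimensional.

(a) In every model and for every state $\psi$, there is an operator
$R_\psi\ge0$ with $\tr R_\psi\le4$ such that
\begin{equation}\label{dominate}
\omega(\psi,\phi)\,\pr\phi\le R_\psi\quad\text{for all states $\phi$.}
\end{equation}

(b) Given a set of states $\cal S$, there is a model in which every two
non-orthogonal states of $\cal S$ have positive overlap if and only if $\cal S$
lies in the range of a Hilbert--Schmidt operator. In this case, the model can
be chosen to reproduce all POVMs.
\prf (a) Take finitely many states $\phi_j$, and let $f_j$ be the density of
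$\mu_{\phi_j}$ with respect to $\mu_\psi+\sum_j\mu_{\phi_j}$. Set
$J(\lambda)=\{j:f_j(\lambda)>0\}$. By Eq.~(\ref{noshare}), for almost every
$\lambda$ the family indexed by $J(\lambda)$ is empty or not excludable. Let
$R_J$ be the operator given by Lemma~1, with $R_\emptyset=0$. Then,
$R=\int R_{J(\lambda)}d\mu_\psi$ has trace at most $4$, and
\[
R\ge\mu_\psi(f_j>0)\,\pr{\phi_j}\ge\omega(\psi,\phi_j)\,\pr{\phi_j}.
\]
Thus, any finite subset of the constraints~(\ref{dominate}) can be satisfied.
In the weak operator topology, these constraints are closed and the positive
operators with trace at most $4$ form a compact set. Hence, they can all be
satisfied.

(b) Suppose that the model exists. Take a dense sequence $\psi_j$ in $\cal S$
and set $R=\sum_j2^{-j}R_{\psi_j}$. Each $\phi\in\cal S$ is non-orthogonal to
some $\psi_j$, so that $\pr\phi\le cR$ for some $c$. Thus, $\phi$ is in the
range of the Hilbert--Schmidt operator $R^{1/2}$.

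Conversely, let ${\cal S}\subseteq\ran C$, where $R=CC^\dagger$ has trace $1$.
The space $\ran C$ is separable in the norm
$\|z\|_R=\inf\{c\ge0:\pr z\le c^2R\}$, because $\|Cy\|_R\le\|y\|$. Also,
$\|z\|\le\|z\|_R$. Choose a sequence $a_1,a_2,\dots$ that is
$\|\cdot\|_R$-dense among the unit vectors of $\cal H$ lying in $\ran C$. For
each non-orthogonal pair $a_i,a_j$, introduce an ontic state $(i,j)$ and set
$q_{ij}=\frac12\sqrt{1-\delta(a_i,a_j)}$. Its response is given by Lemma~2 with
$Q=q_{ij}^2R$, so that $\gamma=q_{ij}$. Let $\nu_\psi$ assign the mass
$2^{-i-j}q_{ij}^2$ to $(i,j)$ if, up to a phase, $\psi$ is within
$\|\cdot\|_R$-distance $q_{ij}$ of $a_i$ or $a_j$, and zero otherwise.
Ineq.~(\ref{sub}) follows from Ineq.~(\ref{safe}). Let $\psi,\phi\in\cal S$ be
non-orthogonal. As $a_i$ and $a_j$ approach them, $q_{ij}$ stays bounded away
from zero. Hence, $\nu_\psi$ and $\nu_\phi$ share an atom. \eop

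The range of $R_\psi^{1/2}$ is a countable union of compact sets. By Baire's
theorem, each state has overlap exactly zero with a dense $G_\delta$ set of
states. The criterion also has a simple form in terms of energy.

\stm{Corollary} Let $H\ge1$ be a self-adjoint operator on $\cal H$, and let
$\inf\operatorname{spec}H<E_{\max}\le\infty$. There is a model in which all the
non-orthogonal pairs of states with mean energy below $E_{\max}$ overlap if and
only if $\tr H^{-1}<\infty$.
\prf These states span the form domain $\ran H^{-1/2}$, since adding a small
multiple of any vector of this domain keeps the mean energy below $E_{\max}$.
By Douglas' lemma, this domain lies in the range of a Hilbert--Schmidt operator
exactly when $H^{-1}$ has finite trace. \eop

For example, such a model exists for a particle in a one-dimensional box. It
does not exist for a harmonic oscillator, or for a particle in a box of
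dimension two or three.

\section{Volume of the supports}

From now on, ${\cal H}=\mathbb C^N$ and $d\equiv N-1$. We denote by $\sigma$
the uniform probability measure on the unit vectors, and also on the states. A
ball of radius $r\le1$ in the distance $\delta$ has measure $r^{2d}$. An
invertible operator $T$ acts on the states, and
\begin{equation}\label{jac}
\sigma(TA)=\int_A|\det T|^2\,\|T\psi\|^{-2N}d\sigma(\psi).
\end{equation}
Error terms refer to $N\to\infty$. They may depend on fixed real parameters,
but never on the model, the states, the measurement or $\lambda$. Our task is
to bound the volume of the set of states that can produce a given $\lambda$.

\subsection{Sets without orthogonal pairs}

Two Borel sets of states $A$ and $B$ are {\it avoiding} if a uniformly random
orthogonal pair belongs to $A\times B$ with probability zero. In this case,
$TA$ and $(T^\dagger)^{-1}B$ are also avoiding, since the two maps together
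define a diffeomorphism of the manifold of orthogonal pairs.

The next lemma is the complex analogue of the inequality by which Ibiapina
{\it et al.}~\cite{ibiapina} proved the double-cap conjecture. For the complex
double-cap theorem and its history, see Ref.~\cite{glazyrin}. We claim no
novelty for the lemma, and include a proof because we need two different sets.
The method is that of Ref.~\cite{ibiapina}, with the degenerate case handled by
a maximum principle.

\stm{Lemma 3} If $N\ge3$ and $A,B$ are avoiding, then
\begin{equation}\label{twoset}
\Phi\equiv\sigma(A)^{1/d}+\sigma(B)^{1/d}\le1 .
\end{equation}
\prf Suppose that the supremum of $\Phi$ exceeds $1$. Averaging over the states
orthogonal to a given one is a compact operator on $L^2(\sigma)$, since its
eigenvalue on the $j$-th space of harmonics is $(-1)^j/\binom{j+d-1}{j}$. Let
$f$ and $g$ be weak limits of the indicator functions along a maximizing
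sequence. By compactness, $A=\{f>0\}$ and $B=\{g>0\}$ are avoiding. As
$0\le f,g\le1$, they attain the supremum. Both sets have positive measure, so
neither has full measure.

Set $\alpha=\sigma(A)^{1/d}$ and define the traceless operator
\begin{equation}
X_A=\frac{\alpha}{d\,\sigma(A)}\int_A\left(N\pr\psi-I\right)d\sigma(\psi).
\end{equation}
Define $\beta$ and $X_B$ in the same way. For a unit vector $v$ and fixed
$\alpha$, the quantity $\ev v{X_A}$ is largest when $A$ is a ball centered at
$v$. On that ball, the mean of $\delta(v,\psi)^2$ is $\alpha d/N$. Hence,
\begin{equation}\label{moment}
\ev v{X_A}\le\alpha(1-\alpha),\quad\ev v{X_B}\le\beta(1-\beta).
\end{equation}

For Hermitian $H$, let $\partial_H$ denote differentiation along the avoiding
pairs $(e^{-sH/2}A,e^{sH/2}B)$. With $h_j=\ev\psi{H^j}$, the first two
derivatives at $s=0$ of the integrand in Eq.~(\ref{jac}), for $T=e^{-sH/2}$,
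are
\[
Nh_1-\tr H,\qquad(Nh_1-\tr H)^2-N(h_2-h_1^2).
\]
In particular, $\partial_H\Phi=\tr[H(X_A-X_B)]$. Let ${\cal L}_v$ be the sum of
$\partial_H^2$ over $H=\pr v$ and the $2d$ operators
$H=(|v\rangle\langle w|+|w\rangle\langle v|)/2$, where $w$ runs over a real
orthonormal basis of $v^\perp$. With $y=|\ip v\psi|^2$, the corresponding
second derivatives of the integrand add up to
\begin{multline*}
(Ny-1)^2+N^2y(1-y)-\tfrac N2\,[1+(N-2)y]\\
=\tfrac{d-1}2\,(Ny-1).
\end{multline*}
Over the same operators, $\sum_H[\tr(HX)]^2=\|Xv\|^2$ for Hermitian $X$. The
chain rule now gives
\begin{equation}\label{second}
\frac{{\cal L}_v\Phi}{d-1}=\frac{\ev v{X_A+X_B}}2
-\frac{\|X_Av\|^2}\alpha-\frac{\|X_Bv\|^2}\beta .
\end{equation}
At the maximum, $X_A=X_B$ and ${\cal L}_v\Phi\le0$. If $X_A\ne0$, it has an
eigenvector $v$ with eigenvalue $p>0$. From Eqs.~(\ref{moment},\ref{second}),
we get $1\le p/\alpha+p/\beta\le2-\alpha-\beta$, a contradiction.

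It remains to consider $X_A=X_B=0$. We regard all the above quantities as
analytic functions of $T\in GL_N(\mathbb C)$, by evaluating them on
$(TA,(T^\dagger)^{-1}B)$. Eq.~(\ref{second}) holds at every $T$. Choose $c>0$
such that $\alpha,\beta\ge c$ near $T=I$. At each $T$, let $v_j$ be an
orthonormal eigenbasis of $X_A+X_B$ with eigenvalues $s_j$, and set
${\cal L}=\sum_j(1+2s_j/c){\cal L}_{v_j}$. Near $I$, the weights lie in
$[1/2,3/2]$. As $\sum_js_j=0$, we obtain
\begin{equation}\label{hopf}
{\cal L}\Phi\ge\frac{d-1}{4c}
\left(\|X_A+X_B\|_2^2-3\|X_A-X_B\|_2^2\right),
\end{equation}
where $\|\cdot\|_2$ is the Hilbert--Schmidt norm. The last squared norm equals
$\partial_H\Phi$ with $H=X_A-X_B$, so it is a first-order term with bounded
coefficients. The operator $\sum_j{\cal L}_{v_j}$ is the sum of $\partial_H^2$
over an orthonormal basis of Hermitian operators. Thus, $\cal L$ becomes
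uniformly elliptic near $I$ once we add the second derivatives along the left
multiplications by unitaries, which leave $\Phi$ unchanged.

By Hopf's strong maximum principle~\cite[Theorem~3.5]{gilbarg}, a subsolution
of such an operator with an interior maximum is constant. Hence, $\Phi$ is
constant near $I$. Then, $X_A=X_B$ there, and Ineq.~(\ref{hopf}) gives $X_A=0$.
It follows that $\sigma(TA)$ is constant near $I$ and, by analyticity,
everywhere. This is impossible, because dilating about a Lebesgue density point
of $A$ makes $\sigma(TA)$ tend to $1$. \eop

\subsection{Supports of an ontic state}

Fix a model and let $\bar\mu=\int\mu_\psi\,d\sigma(\psi)$. Let
$f(\psi,\lambda)$ be the density of the absolutely continuous part of
$d\sigma(\psi)d\mu_\psi(\lambda)$ with respect to $\sigma\otimes\bar\mu$. The
singular part is carried by a null set $Z$. For almost every $\psi$, the
measure $\mu_\psi$ is the sum of $f(\psi,\cdot)\bar\mu$ and a measure carried
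by the section $Z_\psi$, and $\bar\mu(Z_\psi)=0$. The last equality means that
$\mu_\phi(Z_\psi)=0$ for almost every $\phi$. Hence, for almost every pair,
\[
\omega(\psi,\phi)=\int\min\{f(\psi,\lambda),f(\phi,\lambda)\}\,d\bar\mu(\lambda).
\]
We decompose $f$ into the layers $A_{\lambda,y}=\{\psi:f(\psi,\lambda)>y\}$, as
is done for finite families in Ref.~\cite{close}. For every finite measure
$\kappa\ll\sigma\otimes\sigma$, we get
\begin{equation}\label{layers}
\int\omega\,d\kappa=\int
\frac{\kappa(A_{\lambda,y}\times A_{\lambda,y})}{\sigma(A_{\lambda,y})}\,
d\pi(\lambda,y),
\end{equation}
where $d\pi=\sigma(A_{\lambda,y})\,d\bar\mu(\lambda)\,dy$, with $y>0$, has mass
at most $1$. We write $A_\lambda$ for the whole support $A_{\lambda,0}$.

Next, we define the set of outcomes that $\lambda$ can produce. Let
$M=(e_1,\dots,e_N)$ be a Haar-random orthonormal basis, and set
\begin{equation}
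g_\lambda(e)=\sum_k\Ex\left[\xi(k|M,\lambda)\,\middle|\,e_k=e\right],
\end{equation}
using the invariant conditional distributions. Let
$B_\lambda=\{g_\lambda>0\}$. This set has two properties.

(i) For every $\lambda$ and almost every basis, $\xi(k|M,\lambda)>0$ implies
$e_k\in B_\lambda$. Indeed, $g_\lambda$ integrates to zero outside $B_\lambda$.

(ii) For $\bar\mu$-almost every $\lambda$, the sets $A_\lambda$ and $B_\lambda$
are avoiding. Indeed, $\int g_\lambda(e)\,d\mu_\psi(\lambda)=0$ whenever
$e\perp\psi$, and Fubini's theorem applies.

\subsection{Exposed states}

An ontic state that gives outcomes almost orthogonal to $\psi$ must locate
$\psi$ accurately, since it may never give an exactly orthogonal one. To
quantify this, for $x>0$ we define the set $S_\lambda(x)$ of {\it exposed}
states by the condition
\begin{equation}\label{exposed}
\sigma\left\{e\in B_\lambda:|\ip e\psi|^2\le x/N\right\}\ge N^{-8}.
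\end{equation}

\stm{Lemma 4} For fixed $x>0$ and $\bar\mu$-almost every $\lambda$,
\begin{equation}\label{volume}
\sigma\big(A_\lambda\cap S_\lambda(x)\big)\le\left[\frac{x+o(1)}N\right]^d .
\end{equation}
\prf First, we cover $A_\lambda$ by few small sets. Let
$n=\lfloor\sqrt N\rfloor$ and $\rho=2/\sqrt n$. Call a sequence of states
{\it spread} if each one is at Euclidean distance greater than $\rho$ from the
span of its predecessors. A spread sequence of length $n$ is excludable.
Otherwise, evaluating the operator $R$ of Lemma~1 on the Gram--Schmidt vectors
would give $\tr R>n\rho^2=4$.

By Eq.~(\ref{noshare}) and Fubini's theorem, the spread sequences in
$A_\lambda^n$ form a null set for almost every $\lambda$. Being spread is an
open condition, so the closed support of $\sigma|_{A_\lambda}$ contains no
spread sequence of length $n$. Taking a maximal spread sequence, we see that
this support lies within distance $\rho$ of a subspace of dimension less than
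$n$. The unit ball of the subspace has a $\rho$-net with at most
$(3/\rho)^{2n}=e^{o(N)}$ points. Thus, up to a null set, $A_\lambda$ is covered
by $e^{o(N)}$ sets with $\delta$-diameter at most $4\rho$.

Let $A'$ be the part of $A_\lambda\cap S_\lambda(x)$ in one of these sets. If
it is not empty, choose $\chi\in A'$ and let
$B'=\{e\in B_\lambda:|\ip e\chi|^2\le x/N\}$. Set $L=N^{1/4}$. Let $T$ multiply
$\chi$ by $L^{-1/2}$ and act as the identity on $\chi^\perp$. We have
$\|T\psi\|^2\le L^{-1}+16\rho^2$ on $A'$, and $\|T^{-1}e\|^2\le1+Lx/N$ on $B'$.
By Eqs.~(\ref{jac},\ref{exposed}),
\begin{align*}
\sigma(TA')&\ge L^d(1+16L\rho^2)^{-N}\sigma(A'),\\
\sigma(T^{-1}B')&\ge N^{-8}e^{-Lx}.
\end{align*}
These two sets are avoiding by property~(ii). Lemma~3 and the inequality
$1-e^{-s}\le s$ give
\[
\sigma(A')^{1/d}\le(1+16L\rho^2)^{N/d}\,\frac{Lx+8\ln N}{Ld}=\frac{x+o(1)}N .
\]
Summing over the $e^{o(N)}$ sets changes only the error term. \eop

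Now, we show that exposure cannot be avoided. Since property~(i) holds only for
almost every basis, we need to randomize the bases that we use.

\stm{Claim} Let $P$ be a projector of rank $m\in\{1,2\}$ and let $(e_k^0)$ be
an orthonormal basis. There is a random orthonormal basis $(e_k)$, absolutely
continuous with respect to the Haar measure, such that
$\|P(e_k-e_k^0)\|=O(N^{-3/2})$ for all $k$. Furthermore, $e_k$ has density
$O(N^6)$ with respect to $\sigma$ whenever $\|Pe_k^0\|^2\le3/N$.
\prf Let $(u_j)$ be an orthonormal basis of $\ran P$. The $N\times m$ matrix
$G_0=(\ip{e_k^0}{u_j})$ is an isometry. Obtain $G$ by adding to each row an
independent uniform vector from the ball of radius $N^{-2}$ in $\mathbb C^m$.
Then, $V=G(G^\dagger G)^{-1/2}$ satisfies $\|V-G_0\|=O(N^{-3/2})$. Draw $(e_k)$
from the Haar measure conditioned on $(\ip{e_k}{u_j})=V$. Its distribution is
absolutely continuous, because $G$ has a density and a standard Gaussian $G$
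would give the Haar measure.

Suppose that $\|Pe_k^0\|^2\le3/N$, and fix the other rows. The map from the
$k$-th row of $G$ to the $k$-th row of $V$ has derivative $I+O(1/N)$ on the
ball. Thus, it is injective, and the new row has Lebesgue density $O(N^{4m})$.
For a uniform unit vector, the corresponding density is at least a constant
times $N^m$ at the rows with squared norm at most $4/N$. Both distributions are
invariant under the unitaries fixing $\ran P$ pointwise. Hence, the density of
$e_k$ is the ratio of these two, which is $O(N^{3m})$. \eop

\stm{Lemma 5} (a) For fixed $0<x\le1$ and every $\psi$,
\begin{equation}
\mu_\psi\{\lambda:\psi\notin S_\lambda(x)\}\le1-x+o(1).
\end{equation}
(b) Fix $0<D'<1$ and $x>1-D'$. For large $N$ and every $\lambda$, the set
$S_\lambda(x)$ contains at least one state of each pair with
$\delta(\psi,\phi)\ge D'$.
\prf (a) Take a basis with $|\ip{e_k^0}\psi|^2=(x-N^{-1/2})/N$ for $k<N$, and
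apply the Claim with $P=\pr\psi$. For large $N$, we have
$|\ip{e_k}\psi|^2\le x/N$ for $k<N$, and the last outcome has Born probability
$1-x+o(1)$. If $\psi\notin S_\lambda(x)$, the probability that one of the first
$N-1$ vectors is in $B_\lambda$ is at most $N\cdot O(N^6)\cdot N^{-8}$. By
property~(i), such a $\lambda$ gives the last outcome with probability
$1-O(1/N)$. The statement follows from Eq.~(\ref{born}).

(b) Write $\delta=\delta(\psi,\phi)$. The span of the two states has an
orthonormal basis $u_1,u_2$, the one that best discriminates them, with
$|\ip{u_1}\psi|^2=|\ip{u_2}\phi|^2=(1-\delta)/2$. Choose $(e_k^0)$ so that
$u_1$ is the uniform superposition of the first $\lfloor N/2\rfloor$ vectors
and $u_2$ is that of the others. Apply the Claim with the projector onto the
span. For large $N$, the first group satisfies $|\ip{e_k}\psi|^2\le x/N$ and
the second satisfies $|\ip{e_k}\phi|^2\le x/N$. By property~(i), almost surely
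some vector is in $B_\lambda$. Thus, for some $k$, the event $e_k\in B_\lambda$
has probability at least $1/N$. As the density of $e_k$ is $O(N^6)$,
condition~(\ref{exposed}) holds for $\psi$ or for $\phi$. \eop

\section{Application: optimal overlaps}

We can now prove Eqs.~(\ref{main1},\ref{main2}). The upper bounds will be
derived for a random pair. Let $\kappa_D$ be the distribution of two uniform
unit vectors conditioned on $\operatorname{Re}\ip\psi\phi\ge\sqrt{1-D^2}$. It
is carried by the pairs with $\delta\le D$.

\subsection{Fixed distance}

\stm{Theorem 2} For every fixed $0<D<1$,
\begin{equation}
\lim_{N\to\infty}N\,W_N(D)^{1/N}=\frac{1-D}{D^2}.
\end{equation}
The limit is achieved by models reproducing all POVMs. Furthermore, for fixed
$\epsilon>0$ and in every model, a pair drawn from $\kappa_D$ satisfies
$\omega\le[(1-D+\epsilon)/(ND^2)]^N$ with probability $1-o(1)$.
\prf We begin with the last statement, which implies the upper bound. The
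density of $\kappa_D$ is at most $1/c_D$, where $c_D$ is the measure of a
spherical cap with angular radius $\arcsin D$. We have $c_D^{1/N}\to D^2$.
Choose $0<D'<D$ and $x$ such that $1-D'<x<1-D+\epsilon$. Let $\kappa'$ be the
restriction of $\kappa_D$ to the pairs with $\delta\ge D'$. The discarded mass
is at most $(D')^{2d}/c_D=o(1)$. By Lemma~5(b), each layer $A=A_{\lambda,y}$
satisfies
\[
\kappa'(A\times A)\le
\frac2{c_D}\,\sigma(A)\,\sigma\big(A_\lambda\cap S_\lambda(x)\big).
\]
From Eqs.~(\ref{layers},\ref{volume}), we get
\[
\int\omega\,d\kappa'\le\left[\frac{x+o(1)}{ND^2}\right]^N ,
\]
and Markov's inequality proves the statement.

For the lower bound, fix $0<p<q<\sqrt{1-D}$. Set $r=p/\sqrt N$ and
$\gamma_0=(\sqrt{1-D}-q)/2$. The ontic states are the ordered pairs of states
$(a,b)$ with $\delta(a,b)\le D+2r$. Their responses are given by Lemma~2 with
$Q=q^2I/N$. For large $N$, the lemma covers every state within distance $r$ of
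$a$ or $b$, and Eq.~(\ref{gamma}) gives $\gamma\ge\gamma_0$. Let $\nu_\psi$
have the constant density
\[
\frac{\gamma_0^2}{2\,r^{2d}(D+2r)^{2d}}
\]
with respect to $\sigma\otimes\sigma$ on the ontic states such that $a$ or $b$
is within distance $r$ of $\psi$, and density zero elsewhere. Its mass is at
most $\gamma_0^2$, so Ineq.~(\ref{sub}) holds. If $\delta(\psi,\phi)\le D$,
every pair with $\delta(a,\psi)\le r$ and $\delta(b,\phi)\le r$ is shared by
$\nu_\psi$ and $\nu_\phi$. Hence,
\begin{equation}
W_N(D)\ge\frac{\gamma_0^2}2\left(\frac r{D+2r}\right)^{2d}
=\left[\frac{p^2+o(1)}{ND^2}\right]^N .
\end{equation}
Finally, let $p^2$ tend to $1-D$. \eop

\subsection{Distance of order $1/N$}

At this scale, the whole distribution of the volumes of the layers matters.
Lemmas~4 and~5(a) will show that the squared radius of a layer, measured by its
volume and in units of $1/N$, is asymptotically dominated by a uniform variable
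on $[0,1]$. We will match this bound by blurring the state with Gaussian noise
of random strength.

\stm{Theorem 3} For every fixed $t>0$, we have $W_N(t/N)\to{\cal W}(t)$, with
$\cal W$ given by Eq.~(\ref{main2}). The limit is achieved by models
reproducing all POVMs. Furthermore, in every model, the mean overlap under
$\kappa_{t/N}$ is at most ${\cal W}(t)+o(1)$.
\par\noindent{\it Proof of the upper bound.}
Take any sequence of models and let $U=N\sigma(A_{\lambda,y})^{1/d}$. Fix
$0<x<u\le1$. By Lemma~4, the set $S_\lambda(x)$ occupies a fraction $o(1)$ of
almost every layer with $U\ge u$. Thus,
\begin{align*}
[1-o(1)]\,\pi(U\ge u)
&\le\iint\sigma\big(A_{\lambda,y}\setminus S_\lambda(x)\big)\,d\bar\mu\,dy\\
&\le\int\mu_\psi\{\lambda:\psi\notin S_\lambda(x)\}\,d\sigma(\psi).
\end{align*}
Using Lemma~5(a) and letting $x$ tend to $u$, we obtain
\begin{equation}\label{uniform}
\limsup_{N\to\infty}\pi(U\ge u)\le\max\{1-u,0\}
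\end{equation}
for $0<u\le1$, and hence for all $u>0$.

Next, we use the rearrangement inequality of Baernstein and
Taylor~\cite{baernstein}. Among the subsets $A$ of a real sphere with given
measure, a spherical cap maximizes the integral over $A\times A$ of any bounded
nondecreasing function of the inner product. Viewing a layer $A$ as a subset of
the sphere in $\mathbb R^{2N}$, we have
$\kappa_{t/N}(A\times A)\le\kappa_{t/N}(C\times C)$, where $C$ is a cap with the
same measure.

Let $\alpha$ be the angular radius of $C$. For $\alpha\le\pi/4$, its measure is
within constant factors of $N^{-1/2}\sin^{2N-1}\alpha$. Thus, along any
sequence with $U\to u\in[0,\infty)$, we have $N\alpha^2\to u$. Draw
$(\psi,\phi)$ from $\kappa_{t/N}$ conditioned on $\psi\in C$. Let $\theta$ be
the real angle between the two vectors, and let $\alpha_\psi,\alpha_\phi$ be
their angles from the center of $C$. Then,
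\[
\cos\alpha_\phi=\cos\alpha_\psi\cos\theta+Z_N\sin\alpha_\psi\sin\theta,
\]
where $Z_N$ is a coordinate of an independent uniform unit vector in
$\mathbb R^{2N-1}$. In distribution, $N\theta\to t$,
$2N(1-\alpha_\psi/\alpha)\to\tau$ and $\sqrt{2N}Z_N\to Z$, where $\tau$ and $Z$
are independent standard exponential and normal variables. Therefore,
\[
2N^2(\cos\alpha_\phi-\cos\alpha)\to u\tau+t\sqrt{2u}\,Z-t^2 .
\]
For $u>0$ and $s=t\sqrt{2/u}$, the probability that $\phi\in C$ tends to
\begin{equation}
\Ex\min\{1,e^{sZ-s^2/2}\}=\erfc\!\left(\frac t{2\sqrt u}\right)\equiv F(u).
\end{equation}
For $u=0$, it tends to $F(0)\equiv0$. As the sequence was arbitrary and $F$ is
continuous, the ratio in Eq.~(\ref{layers}) is at most $F(U)+o(1)$, uniformly
for $U\le2$. The layers with $U>2$ have mass $o(1)$. Since $F$ is increasing
and bounded, Ineq.~(\ref{uniform}) and Fatou's lemma give
\[
\limsup_{N\to\infty}\int\omega\,d\kappa_{t/N}
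\le\int_0^1F'(u)(1-u)\,du={\cal W}(t).
\]

\noindent{\it Proof of the lower bound.}
Fix $0<\epsilon<1$. Alice gives the vector $\psi$ a uniformly random phase, on
which we condition in the estimates below. She draws a uniform $u\in[0,1]$ and
a standard complex Gaussian vector $g$, normalized by $\Ex\pr g=I$. The ontic
state is $(z,u)$, where
\begin{equation}
z=\psi+\frac{\sqrt v}N\,g,\qquad v=(1-\epsilon)^4u .
\end{equation}
Let $\nu_\psi$ be its distribution restricted to the event $\Omega$ that
$u\ge\epsilon$ and $\|g\|\le(1+\epsilon)\sqrt N$. This event has probability
$1-\epsilon-o(1)$, and it implies
\begin{equation}\label{near}
\|z-\psi\|\le(1-\epsilon)\sqrt{u/N}.
\end{equation}

Given a POVM with nonzero effects, define the weights $w_k=\tr E_k/N$ and the
seminorms $|y|_k=(\ev y{E_k}/w_k)^{1/2}$. The weights sum to $1$, and the Born
probabilities are $p_k=w_k|\psi|_k^2$. Furthermore,
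\begin{equation}\label{semi}
|y|_k\le\sqrt N\|y\|,\quad\Ex|g|_k^2=N,\quad\Ex|g|_k^4\le2N^2 .
\end{equation}

Bob first adds more noise. With an independent copy $g'$ of $g$, he forms
$z'=z+\sqrt{1-v}\,g'/N$. The vector $\zeta=z'-\psi$ is distributed as $g/N$ and
is independent of $u$. Starting from $0$, he lays down consecutive intervals
with lengths $w_k|z'|_k^2$, in order of increasing $|z'|_k$. Let $K$ be the
index of the interval containing $u$, if there is one. The ordering and the
independence give, respectively,
\begin{equation}\label{sort}
u\le|z'|_K^2,\qquad\Pr(K=k\,|\,z')\le w_k|z'|_k^2 .
\end{equation}
Bob accepts $K$ as his outcome if it is defined and
$|z|_K\ge(1-\epsilon/2)\sqrt u$. Otherwise, he falls back on the response
$\eta$ of Lemma~2 with $m=z$, $h=0$ and $Q=(1-\epsilon)^2I/N$. On $\Omega$ and
for large $N$, this lemma covers $\psi$ with $\gamma\ge\epsilon/2$. Hence,
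$\eta(k)\le4p_k/\epsilon^2$. Where $\gamma\le0$, the response can be chosen
arbitrarily.

Let $c=\epsilon^{3/2}/2$. If $\Omega$ occurs and $k$ is accepted, then
Eqs.~(\ref{near},\ref{semi}) imply $|\psi|_k\ge\epsilon\sqrt u/2\ge c$. Thus,
this event is impossible when $|\psi|_k<c$. In the other case, its probability
is at most
\begin{equation}\label{accept}
w_k\,\Ex|z'|_k^2=w_k\left(|\psi|_k^2+\frac1N\right)
\le\left(1+\frac1{c^2N}\right)p_k .
\end{equation}

Now, we show that the fallback is rare on $\Omega$. The index $K$ is undefined
only if $u\ge\|z'\|^2$, which has probability $o(1)$. If it is defined and
rejected on $\Omega$, then $|z'-z|_K\ge c$ by Eq.~(\ref{sort}). Given $\zeta$
and $u$, the index $K$ is fixed, and $z'-z$ is Gaussian with mean $(1-v)\zeta$
and covariance $v(1-v)I/N^2$. Counting only the cases in which $K$ is defined,
we get
\begin{align*}
\Ex|z'-z|_K^2&\le\frac1N+\sum_kw_k\,\Ex\left(|z'|_k^2\,|\zeta|_k^2\right)\\
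&\le\frac3N+\frac4{N^2},
\end{align*}
where we used $|z'|_k^2\le2|\psi|_k^2+2|\zeta|_k^2$ and Eq.~(\ref{semi}). By
Markov's inequality, the fallback on $\Omega$ has probability $o(1)$. It
therefore contributes at most $o(1)\,p_k$ to the outcome $k$. Together with
Ineq.~(\ref{accept}), this shows that the measures $\nu_\psi$ satisfy
Ineq.~(\ref{sub}) after multiplication by a common factor $1-o(1)$.

Finally, let $\delta(\psi,\phi)\le t/N$. We can couple the random phases so
that $\|\psi-\phi\|\le[t+o(1)]/N$. For given phases and $u$, the two Gaussian
distributions of $z$ have overlap $\erfc[N\|\psi-\phi\|/(2\sqrt v)]$. The
overlap of the mixtures is at least the average of these values, and the
restrictions to $\Omega$ remove at most $2\epsilon+o(1)$. Hence,
\[
\liminf_{N\to\infty}W_N(t/N)\ge
{\cal W}\!\left(\frac t{(1-\epsilon)^2}\right)-2\epsilon .
\]
Letting $\epsilon$ tend to zero completes the proof. \eop

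The integral in Eq.~(\ref{main2}) can be evaluated, and it gives
\begin{equation}
{\cal W}(t)=\left(1+\frac{t^2}2\right)\erfc\!\left(\frac t2\right)
-\frac t{\sqrt\pi}\,e^{-t^2/4}.
\end{equation}
Since $W_N$ is nonincreasing, Theorem~3 also applies to arbitrary sequences of
distances in the following form. We have $W_N(D_N)\to1$ if and only if
$ND_N\to0$, and $W_N(D_N)\to0$ if and only if $ND_N\to\infty$.

\section{Conclusion}

We have found the largest overlap that an exact measurable model in high
dimension can guarantee to all nearby pure states. At a fixed distance $D$, it
decays as in Eq.~(\ref{main1}). The quantity $1-D$, which bounds the overlap of
a single pair, reappears there in the base of the exponential. The overlap
remains of order one only up to distances of order $1/N$, where it follows the
function $\cal W$. In infinite dimension, the states overlapping with a given
one are confined to the range of a Hilbert--Schmidt operator, and this
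condition characterizes the sets whose non-orthogonal pairs can all overlap.

The proofs rely on the exact zeros of the Born rule, so our bounds, unlike
those of Ref.~\cite{close}, are not statements about noisy experiments. The
optimal overlap at a given noise level is left open here, as is the exact value
of $W_N(D)$ at finite $N$.

\end{document}
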